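\documentclass{IEEEtran}
\usepackage{cite,amsmath,amssymb,bm,booktabs,algorithm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\cH}{\mathcal H}
\newcommand{\cB}{\mathcal B}
\newcommand{\cV}{\mathcal V}
\newcommand{\cG}{\mathcal G}
\newcommand{\Reg}{\mathcal R_{\mathcal H}(T)}
\newcommand{\CV}{\mathcal{CV}_{\mathcal H}(T)}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\CTM}{\operatorname{CTM}}
\allowdisplaybreaks

\begin{document}

\title{Sublinear regret in Byzantine online multi-cluster games:
A counterexample and a short proof of a corrected theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the main theorem of Liu, Wen, Chen and Hong
(arXiv:2507.22357), which asserts that their algorithm DBROSA has
sublinear regret and constraint violation in stochastic online
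multi-cluster games with Byzantine agents. The theorem is false as
stated, so no proof at full strength can be given. In a quadratic game
satisfying all its hypotheses, both metrics grow linearly for every
permitted choice of step sizes. Moreover, no algorithm achieves the
conclusion under those hypotheses on the game and the network. A
corrected theorem is then proved for a different algorithm. Under a path
condition on the network, and with public action sets, both metrics are
$\mathcal O(1+\Phi(T)+K(T))$, where $\Phi(T)$ is the path length of the
equilibria and $K(T)$ is the accumulated disagreement between honest
gradients within clusters. The path condition is necessary, and $K(T)$
cannot be removed. The proof uses two elementary filtering lemmas and a
contraction estimate.
\end{abstract}

\section{Introduction}
In an online multi-cluster game, agents cooperate within clusters,
clusters compete under shared constraints, and the data of each round are
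disclosed after the decisions are made. Liu, Wen, Chen and Hong
\cite{Liu} studied such games with random data and Byzantine agents. Their
algorithm DBROSA combines variance reduction, gradient tracking and
trimmed means. Their main result \cite[Th.~3]{Liu} states that its regret
and constraint violation, measured against the stochastic generalized Nash
equilibrium (SGNE) of the honest costs, are sublinear in expectation.

Earlier work on optimization points to an obstacle. The average of the
honest costs cannot in general be minimized exactly \cite{Su,Sundaram}.
The redundancy needed for exact and approximate minimization was
identified in \cite{Gupta,LGV}, and linear regret for robustly aggregated
online gradient descent was shown in \cite{Dong}. For games, Gadjov and
Pavel \cite{Gadjov} obtain resilience from truthful observations of
actions, which the model of \cite{Liu} does not provide.

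\begin{table*}[t]
\centering
\caption{The result stated in \cite{Liu} and the results proved here}
\label{tab}
\begin{tabular}{llll}
\toprule
Result & Algorithm & Setting & Conclusion\\
\midrule
\cite[Th.~3]{Liu} & DBROSA & Assumptions 1--9 and (\ref{deg}) &
Both metrics claimed sublinear\\
Theorem \ref{th1} & DBROSA & Assumptions 1--9 and (\ref{deg}) &
Both metrics can be linear\\
Theorem \ref{th2}(i) & Any & Assumptions 1--8 and (\ref{deg}) &
Each metric can be linear\\
Theorem \ref{th2}(ii) & Any & Assumption 10 fails, $\Phi(T)=K(T)=0$ &
Regret can be linear\\
Theorem \ref{th3} & Algorithm 1 & Assumptions 1--7, 10 and 11 &
Both metrics are $\mathcal O(1+\Phi(T)+K(T))$\\
\bottomrule
\end{tabular}
\end{table*}

The aim of this work was a simpler proof of \cite[Th.~3]{Liu}. That aim
cannot be met, because the statement is false; we know of no earlier
correction. The following is proved instead (see Table~\ref{tab}).
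\begin{itemize}
\item[1)] The prescribed step sizes are too small for the decisions of
DBROSA to reach the equilibrium. This yields a counterexample on every
network allowed in \cite{Liu}, whatever the Byzantine agents do.
\item[2)] Changing the algorithm is not enough. Disagreement among honest
costs, or a lack of reliable paths between clusters, can force linear
regret on every algorithm.
\item[3)] When these two obstacles are controlled and the action sets are
public, a projected gradient method makes both metrics sublinear. Its
analysis needs no dual variables, gradient tracking or variance estimates,
and no result of \cite{Liu}.
\end{itemize}

The tools are adapted from earlier work. The two-scenario argument for
Theorem \ref{th2}(i) follows \cite{Su,LGV}. Relaying along paths, and the
cut argument for Theorem \ref{th2}(ii), come from reliable message
transmission \cite{Dolev,Desmedt}. Lemma \ref{le1} is known
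\cite{Vaidya}, and is reproved by the shrinking-set argument of
\cite{LeBlanc}. Selecting the most consistent subset of reports appears in
\cite{LGV,Jungle}, and \cite{Jungle} combines approximate agreement with
gradient steps. The passage from contraction to a path-length bound is
that of \cite{Mokhtari,Hadiji}.

Section \ref{s2} recalls the model and Section \ref{s3} describes both
algorithms. The results are stated in Section \ref{s4} and made concrete
in Section \ref{s5}. Section \ref{s6} summarizes them, and the Appendix
contains the proofs.

{\bf Notations}. Write $[n]=\{1,\dots,n\}$. The norm $\|\cdot\|$, the
diameter $\diam$ and the projection $P_X$ are Euclidean. The
coordinate-wise positive part is $[\cdot]_+$, and $\bm 1$ is the all-ones
vector. Constants in $\mathcal O(\cdot)$ do not depend on the horizon $T$.
Sublinear means $\mathcal O(T^c)$ for some $c<1$.

\section{Problem Formulation}\label{s2}
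The model is that of \cite{Liu}, with one index per agent. Assumptions
1--9 keep the numbers they have there.

\subsection{Graph Structure}
The agents $[n]$ are partitioned into clusters $\cV_1,\dots,\cV_N$ of sizes
$n_1,\dots,n_N$. They communicate over a directed graph $\cG$, and $\cG_i$
is the subgraph used inside $\cV_i$. Integers $0\le b_i<n_i$ are public,
and $b=\sum_ib_i$. Call $S\subseteq[n]$ \emph{admissible} if
$|S\cap\cV_i|\le b_i$ for all $i$. The Byzantine agents form an unknown
admissible set $\cB$. They may send arbitrary messages, chosen with full
knowledge of the system and its random bits. Let $\cH=[n]\setminus\cB$ and
$\cH_i=\cH\cap\cV_i$.

A \emph{reduced graph} of $\cG$ results from deleting $\cB$ and then at
most $b$ incoming edges at each remaining agent. For $\cG_i$, use $b_i$ in
place of $b$.

\begin{assumption}\rm
Each reduced graph of $\cG$ or $\cG_i$ has a source component, that is,
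some agent has a directed path to every other. Honest agents have at least
$2b+1$ in-neighbors in $\cG$ and $2b_i+1$ in $\cG_i$.
\end{assumption}

The degree bounds are recorded in \cite{Liu} as a consequence of the first
sentence. With $\mathcal N_j^i$ the set of in-neighbors of $j$ in $\cG_i$,
\cite[Th.~3]{Liu} also requires
\begin{equation}\label{deg}
|\mathcal N_j^i|>|\cH_i|/2+2b_i-1,\qquad j\in\cH_i.
\end{equation}

\subsection{Stochastic Online Multi-cluster Games}
A joint decision $x\in\Omega=\prod_j\Omega_j$ has agent blocks
$x_j\in\Omega_j\subseteq\mathbb R^d$ and cluster blocks $x^{(i)}$. Let
$\nabla_i$ be the gradient in $x^{(i)}$. In round $t$, agent $j\in\cH_i$
commits to $x_{j,t}\in\Omega_j$. It then learns its cost
$f_j^t(\cdot,\theta_{i,t})$, the $\mathbb R^m$-valued constraint function
$g_t(\cdot,\omega_t)$, and the laws of $\theta_{i,t}$ and $\omega_t$. One
synchronous exchange of messages follows. Put
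\begin{equation*}
\bar f_j^t=\mathbf Ef_j^t,\qquad
F_{i,t}=\frac1{|\cH_i|}\sum_{j\in\cH_i}\bar f_j^t,\qquad
G_t=\mathbf Eg_t.
\end{equation*}
Cluster $i$ minimizes $F_{i,t}$ in $x^{(i)}$, subject to
$x\in\Xi_t=\{x\in\Omega:G_t(x)\le0\}$. The pseudogradient is
$\mathbb F_t=(\nabla_iF_{i,t})_{i\in[N]}$. The variational SGNE is the
point $x_t^*\in\Xi_t$ satisfying
\begin{equation}\label{vi}
\mathbb F_t(x_t^*)^\top(x-x_t^*)\ge0,\qquad x\in\Xi_t.
\end{equation}

\begin{assumption}\rm
Each $\Omega_j$ is a nonempty compact convex subset of the ball of radius
$R$ about $0$. Each $\Xi_t$ has a Slater point.
\end{assumption}
\begin{assumption}\rm
For $j\in\cH_i$, the cost $f_j^t$ is measurable in $\theta_{i,t}$. In
$x^{(i)}$ it is convex, $C^1$, and Lipschitz with an integrable constant.
In each $x^{(i)}$, $g_t$ is convex and $g_t,F_{i,t},G_t$ are $C^1$.
\end{assumption}
\begin{assumption}\rm
For some $\sigma>0$, every $\mathbb F_t$ is $\sigma$-strongly monotone on
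$\Omega$.
\end{assumption}
\begin{assumption}\rm
On each compact set, $g_t$, $\nabla_{x_j}g_t$, $f_j^t$ and
$\nabla_{x_q}f_j^t$, for $j\in\cH_i$ and $q\in\cV_i$, have second moments
bounded uniformly in $t$. The last of these bounds on $\Omega$ is denoted
by $B_4^2$.
\end{assumption}
\begin{assumption}\rm
The maps $\nabla f_j^t$, $g_t$ and $\nabla g_t$ are Lipschitz in mean
square, with constants $l_f$, $l_{g_1}$ and $l_{g_2}$.
\end{assumption}
\begin{assumption}\rm
All the $\theta_{i,t}$ and $\omega_t$ are independent, and $\nabla_i$
commutes with expectation for $g_t$ and for $f_j^t$, $j\in\cH_i$.
\end{assumption}

The examples below use deterministic quadratic costs and affine
constraints. If the Lipschitz requirement in Assumption 3 is read
globally, continue each square $u^2$ along its tangents outside $[-3,3]$.
This affects none of the computations.

\subsection{Performance Metrics}
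Let $x^*_{\cH,t}$ have blocks $x_{j,t}$ for $j\in\cH$ and $x^*_{j,t}$ for
$j\in\cB$. The regret and constraint violation are
\begin{align*}
\Reg&=\sum_{t=1}^T\sum_{i=1}^N\sum_{j\in\cH_i}
\big(F_{i,t}(x_{j,t},x^*_{-j,t})-F_{i,t}(x_t^*)\big),\\
\CV&=\sum_{t=1}^T\big\|[G_t(x^*_{\cH,t})]_+\big\|.
\end{align*}
The variation of the game is measured by
\begin{align*}
\Phi(T)&=\sum_{t=1}^T\|x^*_{t+1}-x^*_t\|_1,\\
\Delta F_T^{\sup}&=\sup_{x\in\Omega}\sum_{t=2}^T\sum_{i=1}^N
\sum_{j,q\in\cH_i}\|\nabla_{x_q}(\bar f_j^t-\bar f_j^{t-1})(x)\|.
\end{align*}

\begin{assumption}\rm
For some $\phi,\nu\in[0,1)$, one has $\Phi(T)=\mathcal O(T^\phi)$ and
$\Delta F_T^{\sup}=\mathcal O(T^\nu)$.
\end{assumption}

One more quantity is needed, which does not appear in \cite{Liu}. The
\emph{accumulated heterogeneity} is $K(T)=\sum_{t=1}^T\kappa_t$, where
\begin{equation*}
\kappa_t=\max_{i\in[N]}\ \max_{j,q\in\cH_i}\ \max_{x\in\Omega}
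\|\nabla_i\bar f_j^t(x)-\nabla_i\bar f_q^t(x)\|.
\end{equation*}

\section{Algorithm Development}\label{s3}
Both algorithms use the coordinate-wise trimmed mean $\CTM_j$. In each
coordinate, agent $j$ discards the $b$ largest and $b$ smallest values
received over $\cG$, and averages the rest together with its own value.
The operator $\CTM_j^i$ does the same with $\cG_i$ and $b_i$. Missing or
malformed messages are read as zero. At most $b$ (respectively $b_i$)
senders are Byzantine, so every retained value lies between the smallest
and largest honest values. This is called the \emph{range property} below.

\subsection{The Algorithm DBROSA}
Agent $j\in\cH_i$ keeps a multiplier $\lambda_{j,t}$, a gradient tracker
$v_{j,t}$, and an estimate $\bm x_{j,t}$ of the joint decision whose own
block is $x_{j,t}$. It also keeps an anchor $\bm\tau_{j,t}$, which is reset
to $\bm x_{j,t}$ whenever an integer period $s(t)$ divides $t$; here
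$s(t)\to1$. Writing $[\cdot]_q$ for the block of agent $q$, the updates in
\cite{Liu} are
\begin{align}
y_{j,t}&=g_t(\bm x_{j,t},\omega_t)-g_t(\bm\tau_{j,t},\omega_t)
 +G_t(\bm\tau_{j,t}),\nonumber\\
\epsilon_{j,t}&=\nabla_if_j^t(\bm x_{j,t},\theta_{i,t})
 -\nabla_if_j^t(\bm\tau_{j,t},\theta_{i,t})\nonumber\\
 &\quad+\nabla_i\bar f_j^t(\bm\tau_{j,t})\qquad(t\ge2),\nonumber\\
\lambda_{j,t+1}&=[(1-\beta_t\eta_t)\lambda_{j,t}+\eta_ty_{j,t}]_+,
 \label{d1}\\
x_{j,t+1}&=(1-\alpha_t)x_{j,t}
 +\alpha_tP_{\Omega_j}\big[x_{j,t}-\gamma_t[v_{j,t}]_j\nonumber\\
 &\qquad-\gamma_t(\nabla_{x_j}y_{j,t})^\top\lambda_{j,t+1}\big],
 \label{d2}\\
[\bm x_{j,t+1}]_q&=[\delta_t\CTM_j(\bm x_t)
 +(\zeta_t-\delta_t)\bm x_{j,t}]_q,\label{d3}\\
v_{j,t+1}&=\CTM_j^i(v_t)+\epsilon_{j,t+1}-\epsilon_{j,t},\label{d4}
\end{align}
with $q\ne j$ in (\ref{d3}). The initialization requires
$x_{j,1}\in\Omega_j$, $G_1(x^*_{\cH,1})\le0$, $\lambda_{j,1}=0$ and
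$v_{j,1}=\epsilon_{j,1}=0$. The parameters satisfy $0<\delta_t<\zeta_t<1$,
$|\cH|\delta_t+\zeta_t<1$, and the following.

\begin{assumption}\rm
One has $\eta_t=T^\eta$, $\beta_t=T^\beta$ and $\zeta_t=1-(t+1)^\zeta$,
where $\eta,\zeta<-1$, $\beta<-1-\eta$ and $\beta_t\eta_t<1/2$. For some
$t_1$,
\begin{equation*}
(\alpha_t,\gamma_t)=
\begin{cases}(t^{a_1},t^{c_1}),&t\le t_1,\\
(T^{a_2},T^{c_2}),&t>t_1,\end{cases}
\end{equation*}
where $\alpha_{t_1}\gamma_{t_1}\le\alpha_{t_1+1}\gamma_{t_1+1}$,
$a_1<a_2<-1$ and $c_1<c_2<\min\{-2,-3-2\eta,-2-2\nu\}$.
\end{assumption}

The assertion of \cite[Th.~3]{Liu} is that, under Assumptions 1--9 and
(\ref{deg}), DBROSA makes $\mathbf E[\Reg]$ and $\mathbf E[\CV]$ sublinear.

\subsection{Relaying Gradients}
The corrected theorem uses two further assumptions. Paths are simple and
directed, and may have length zero. A path \emph{avoids} $S$ if none of
its vertices, including its endpoints, lies in $S$.

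\begin{assumption}\rm
For every cluster $\cV_p$, every agent $j$, and all admissible sets $S,S'$
not containing $j$, some path in $\cG$ from $\cV_p$ to $j$ avoids
$S\cup S'$.
\end{assumption}
\begin{assumption}\rm
The network, the set $\Omega$ and the constants $\sigma,l_f$ are public.
Each $\Xi_t$ is convex.
\end{assumption}

Convexity of $\Xi_t$ follows from joint convexity of $G_t$, which is
already used in \cite{Liu} to bound the term called $S_3$ there.

Suppose each agent $q\in\cV_p$ holds a vector $w_q\in\mathbb R^{n_pd}$.
Agent $j$ records one value $w_\pi$ for each path $\pi$ ending at $j$. For
the path of length zero, this is $w_j$. For $\pi=(\pi',j)$, it is whatever
the last agent of $\pi'$ reports as $w_{\pi'}$. All records are complete
within $n$ exchanges, and a path avoiding $\cB$ carries the true vector of
its first agent.

For admissible $S\not\ni j$, let $W_j^p(S)$ be the set of values on the
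paths from $\cV_p$ to $j$ that avoid $S$. It is nonempty by Assumption 10.
Agent $j$ selects
\begin{equation}\label{decode}
\hat S\in\arg\min_S\diam W_j^p(S),\qquad \hat w_j^p\in W_j^p(\hat S),
\end{equation}
making both choices by any fixed rule.

\subsection{A Projected Gradient Method}
Let $L=\sqrt N\,l_f$. By Assumptions 6 and 7, $\nabla_i\bar f_j^t$ is
$l_f$-Lipschitz for $j\in\cH_i$, so $\mathbb F_t$ is $L$-Lipschitz. We may
take $\sigma\le L$. Set $\gamma=\sigma/L^2$ and $\rho=1-\frac12n^{-n}$. Fix
an integer $M$ with $\sqrt{nd}\,\rho^M\le1/24$, and put $D=n(M+1)$. Epoch
$k\ge0$ consists of the rounds $kD+1,\dots,(k+1)D$.

\begin{algorithm}
\caption{Epoch $k$ at agent $j\in\cH_i$}
\textbf{State:} $z_j^k\in\Omega$, with $z_j^0$ arbitrary. Throughout the
epoch, play $x_{j,t}=[z_j^k]_j$.

\textbf{Agreement step:} In the first $nM$ rounds, iterate $\CTM_j$ on a
copy of $z_j^k$. Project the result onto $\Omega$ to obtain $u_j^k$.

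\textbf{Relaying step:} In round $r_k=kD+nM+1$, compute
$w_j=\nabla_i\bar f_j^{r_k}(u_j^k)$. Relay these vectors during the last
$n$ rounds, and form $\hat w_j=(\hat w_j^p)_{p\in[N]}$ by (\ref{decode}).

\textbf{Updating step:} Set
$z_j^{k+1}=P_{\Xi_{r_k}}[u_j^k-\gamma\hat w_j]$.
\end{algorithm}

\begin{remark}\rm
Algorithm 1 evaluates expectations exactly. DBROSA does the same at its
anchor, which equals the current estimate once $s(t)=1$. Unlike DBROSA,
Algorithm 1 projects onto $\Xi_t$. Its epoch length and message size are
independent of $T$, but can be superexponential in $n$, and no claim of
practical efficiency is made.
\end{remark}

\section{Main Results}\label{s4}
Two lemmas limit the influence of the Byzantine agents on Algorithm 1.

\begin{lemma}\label{le1}\rm
Under Assumption 1, $n$ iterations of $\CTM$ multiply the width of the
range of the honest values, in each coordinate, by at most $\rho$.
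\end{lemma}
{\bf Proof.} See Appendix \ref{p1}.\hfill$\blacksquare$

\begin{lemma}\label{le2}\rm
Under Assumption 10, let $\bar w_p$ and $\ell_p$ be the mean and the
diameter of $(w_q)_{q\in\cH_p}$. Then
$\|\hat w_j^p-\bar w_p\|\le2\ell_p$ for all $j\in\cH$.
\end{lemma}
{\bf Proof.} The set $\cB$ is a candidate in (\ref{decode}), so
$\diam W_j^p(\hat S)\le\diam W_j^p(\cB)\le\ell_p$. Some path from $\cV_p$
to $j$ avoids $\hat S\cup\cB$. Hence $W_j^p(\hat S)$ contains $w_q$ for
some $q\in\cH_p$. Both $\hat w_j^p$ and $\bar w_p$ are within $\ell_p$ of
this vector.\hfill$\blacksquare$

The first theorem disproves \cite[Th.~3]{Liu}.

\begin{theorem}\label{th1}\rm
Fix any network and Byzantine set satisfying Assumption 1 and (\ref{deg}).
There exist a game satisfying Assumptions 2--8, with
$\Phi(T)=\Delta F_T^{\sup}=K(T)=0$, and a valid initialization, both
independent of $T$, for which DBROSA gives
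\begin{equation*}
\Reg\ge\frac{|\cH|\,T}{9},\qquad\CV\ge\frac{T-1}{6}.
\end{equation*}
This holds for every $T$, every attack, and all parameters permitted by
Assumption 9.
\end{theorem}
{\bf Proof.} See Appendix \ref{p2}.\hfill$\blacksquare$

\begin{remark}\rm
Three steps in \cite{Liu} account for the discrepancy. First, the regret
proof treats $1/(\alpha_{t_1}\gamma_{t_1})$ as a constant, whereas
Assumption 9 makes it at least $T^3$. Keeping $t_1$ and the exponents
fixed does not help, since Assumption 9 then fails for all large $T$.
Second, the rate $v$ in the proof of \cite[Lem.~2]{Liu} is at least
$\zeta_T$, so $1/(1-v)>T$ is not a constant either. Third, the proof of
\cite[Th.~1]{Liu} telescopes distances to a multiplier that changes with
$t$.

The regret bound \cite[Th.~2]{Liu} does hold under Assumption 9, for a
simple reason. It contains the term $T\sum_t\gamma_t^{1/2}\ge T$, and all
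decisions in $\Omega$ satisfy $|\Reg|\le2RB_4|\cH|T$.
\end{remark}

The next theorem applies to every algorithm, deterministic or randomized,
with messages of any size. An agent may use the public data, $T$, the
functions disclosed to it, its received messages and its random bits.

\begin{theorem}\label{th2}\rm
Fix a network, an algorithm and a horizon $T$. In each of the following
cases there exist a time-invariant game satisfying Assumptions 2--8 and
11, an admissible Byzantine set, and an attack with the stated property.
\begin{itemize}
\item[(i)] Suppose $b_i\ge1$ and $n_i\ge3$ for some $i$, and let
$h\in(0,1]$. One can have $\kappa_t=h(n_i-1)\sqrt{n_i}$ and
$\mathbf E[\Reg]\ge h^2T/2$. With the same $\kappa_t$, possibly in another
game, one can have $\mathbf E[\CV]\ge hT/2$.
\item[(ii)] Suppose Assumption 10 fails. One can have $K(T)=0$ and
$\mathbf E[\Reg]\ge T/2$.
\end{itemize}
\end{theorem}
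{\bf Proof.} See Appendix \ref{p3}.\hfill$\blacksquare$

The corrected statement is as follows.

\begin{theorem}\label{th3}\rm
Under Assumptions 1--7, 10 and 11, Algorithm 1 satisfies
\begin{equation*}
|\Reg|+\CV\le C\big(1+\Phi(T)+K(T)\big)
\end{equation*}
for every $T$ and every attack. The constant $C$ depends only on
$n,N,d,R,\sigma,l_f,l_{g_1}$ and $B_4$. In particular, both metrics are
sublinear whenever $\Phi(T)$ and $K(T)$ are.
\end{theorem}
{\bf Proof.} See Appendix \ref{p4}.\hfill$\blacksquare$

\begin{remark}\rm
The bound is deterministic. It requires neither (\ref{deg}), nor a bound
on $\Delta F_T^{\sup}$, nor knowledge of $T$. By Theorem \ref{th2}(ii),
Assumption 10 is necessary for such a guarantee to hold for all admissible
Byzantine sets. By Theorem \ref{th2}(i), $K(T)$ cannot be deleted for
either metric, and the linear dependence on it is optimal for $\CV$. The
end of Appendix \ref{p3} shows that the action sets cannot be left private.
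\end{remark}

\section{Numerical Example}\label{s5}
This section checks by hand that the hypotheses above can be met. Take two
clusters of five agents, complete graphs $\cG,\cG_1,\cG_2$, and
$b_1=b_2=1$. Let $\cB$ be any admissible set.

In a reduced graph of $\cG$, a nonempty set with no entering edge has at
least $|\cH|-2>|\cH|/2$ members. Two such sets cannot be disjoint, so
exactly one strongly connected component has no entering edge, and it
reaches every agent. The same argument applies to $\cG_i$, since
$|\cH_i|-1>|\cH_i|/2$. The in-degrees are $9$ and $4$, so Assumption 1
holds. Condition (\ref{deg}) follows from $4>5/2+1$. Assumption 10 holds
because two admissible sets cover at most two agents of a cluster. Thus
the games of Theorem \ref{th2}(i) on this network satisfy every hypothesis
that \cite{Liu} places on the game and the network.

For the game of Theorem \ref{th1} and $T\ge3$, valid parameters are
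\begin{gather*}
a_1=c_1=-8,\quad a_2=c_2=-4,\quad t_1=\lceil\sqrt T\rceil,\quad\nu=0,\\
\eta=-2,\quad\beta=-1,\quad\zeta=-4,\quad\delta_t=(1-\zeta_t)/(2n).
\end{gather*}
With these values, $\sum_t\alpha_t^{1/2}$, $\sum_t(1-\zeta_t)^{1/2}$ and
$(\beta_T\eta_T)^{1/2}T^{3/2}$ are bounded. The bound in
\cite[Th.~1]{Liu} then reads $\mathbf E[\CV]=\mathcal O(\sqrt T)$, so
Theorem \ref{th1} refutes it as well. On the same game and network,
Algorithm 1 keeps both metrics bounded.

\section{Conclusion}\label{s6}
The sublinearity theorem of \cite{Liu} is false, and no algorithm can
achieve its conclusion under its hypotheses on the game and the network.
With public action sets, reliable paths between clusters and sublinear
heterogeneity, the conclusion holds for a projected gradient method and
has a short proof. Obtaining the same guarantee with communication
polynomial in $n$ is not addressed here.

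\appendices
\section{Proof of Lemma \ref{le1}}\label{p1}
Fix a coordinate. If the honest values coincide, they stay equal by the
range property. Otherwise normalize their range to $[0,1]$, where they
then remain. Let $\xi_j(s)$ be the value of $j\in\cH$ after $s$
iterations. Put $\varepsilon_s=\frac12n^{-s}$, and define the disjoint
subsets of $\cH$
\begin{equation*}
\mathcal L_s=\{j:\xi_j(s)<\varepsilon_s\},\quad
\mathcal U_s=\{j:\xi_j(s)>1-\varepsilon_s\}.
\end{equation*}

The value $\xi_j(s+1)$ is an average of at most $n$ numbers in $[0,1]$.
Hence $j\notin\mathcal L_{s+1}$ if one of them is at least
$\varepsilon_s$. This occurs if $j\notin\mathcal L_s$. It also occurs if
$j$ has $b+1$ honest in-neighbors outside $\mathcal L_s$: the $(b+1)$-th
largest received value is then at least $\varepsilon_s$, and it is
retained because the in-degree is at least $2b+1$. The symmetric
statements hold for $\mathcal U_s$. In particular, neither set gains
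members.

If both sets are nonempty, some member of one of them has $b+1$ honest
in-neighbors outside its own set. Otherwise, deleting the entering edges
would give a reduced graph in which no agent reaches both sets, contrary
to Assumption 1. So $|\mathcal L_s|+|\mathcal U_s|$ strictly decreases
until one set is empty. Therefore $\mathcal L_n$ or $\mathcal U_n$ is
empty, and the width is at most $1-\varepsilon_n=\rho$.
\hfill$\blacksquare$

\section{Proof of Theorem \ref{th1}}\label{p2}
Let $d=m=1$ and $\Omega_j=[0,1]$, and fix $o\in\cH$. For $j\in\cV_i$, set
\begin{equation*}
f_j^t(x)=\tfrac14\|x^{(i)}\|^2,\qquad
g_t(x)=\begin{cases}x_o-1,&t=1,\\x_o-\frac12,&t\ge2.\end{cases}
\end{equation*}
Then $\mathbb F_t(x)=x/2$ and $x_t^*=0$, and $\frac14\bm1$ is a Slater
point. Assumptions 2--8 hold, with $\Phi(T)=\Delta F_T^{\sup}=K(T)=0$.
Start all decisions and estimates at $1$. This is valid because
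$G_1(x^*_{\cH,1})=0$.

Assumption 9 gives $\alpha_t\le1$ and $\alpha_t\gamma_t\le t^{-3}$ for
$t\le T$. By (\ref{d2}), (\ref{d3}) and the range property, all honest
decisions and estimates have entries in $[0,1]$. The data are
deterministic, so the anchor terms cancel. Thus $y_{j,t}=g_t(\bm x_{j,t})$,
and $\epsilon_{j,t}=\frac12\bm x_{j,t}^{(i)}$ for $t\ge2$.

Every $\epsilon_{j,t}$, including $\epsilon_{j,1}=0$, has entries in
$[0,\frac12]$. By (\ref{d4}), the range property and induction,
\begin{equation*}
\max_{j\in\cH}\|v_{j,t}\|_\infty\le(t-1)/2.
\end{equation*}
Next, $y_{j,1}=0$ and $y_{j,t}\le\frac12$. So (\ref{d1}) gives
$\lambda_{j,2}=0$ and
\begin{equation*}
0\le\lambda_{j,t+1}\le tT^\eta/2\le1/2.
\end{equation*}
Finally, $\nabla_{x_j}y_{j,t}\in\{0,1\}$. Since the projection in
(\ref{d2}) is nonexpansive, $x_{j,2}=1$ and
\begin{equation*}
|x_{j,t+1}-x_{j,t}|\le\alpha_t\gamma_t\Big(\frac{t-1}2+\frac12\Big)
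\le\frac1{2t^2},\qquad t\ge2.
\end{equation*}
It follows that $x_{j,t}\ge1-\frac12(\pi^2/6-1)>\frac23$ for all $j\in\cH$
and $t\le T$. Each regret term equals $x_{j,t}^2/4\ge1/9$. Each round
$t\ge2$ has violation $x_{o,t}-\frac12\ge\frac16$.\hfill$\blacksquare$

\section{Proof of Theorem \ref{th2}}\label{p3}
Let $d=1$ and $\Omega_j=[-1,1]$. Every agent of a cluster $\cV_p$ has the
base cost $\frac12\|x^{(p)}\|^2$, with additions specified below. Each part
builds two games, labeled $+$ and $-$, which are run with the same random
bits. In all of them $\mathbb F(x^*)=0$, and each cluster cost has second
derivative $1$ in each of its own variables. Therefore
\begin{equation}\label{sq}
\Reg=\frac12\sum_{t=1}^T\sum_{j\in\cH}(x_{j,t}-x_j^*)^2.
\end{equation}

(i) Choose distinct $o,j_+,j_-\in\cV_i$. Add
$\mp(n_i-1)h\,\bm1^\top x^{(i)}$ to the cost of $j_\pm$, and let
\begin{equation*}
g(x)=\big(x_{j_-}-x_o-h/2,\ \ x_o-x_{j_+}-h/2\big).
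\end{equation*}
The origin is a Slater point. In game $\pm$, the only Byzantine agent is
$j_\mp$, and it follows the algorithm faithfully with its assigned cost.
The two executions are therefore identical.

In game $\pm$, $F_i=\frac12\|x^{(i)}\|^2\mp h\bm1^\top x^{(i)}$. The
pseudogradient is $1$-strongly monotone. It vanishes at the feasible point
whose $i$-th cluster block is $\pm h\bm1$ and whose other blocks are zero,
so this point is $x^*$. By (\ref{sq}), the two regrets in round $t$ sum to
at least
\begin{equation*}
\tfrac12(x_{o,t}-h)^2+\tfrac12(x_{o,t}+h)^2\ge h^2.
\end{equation*}
In game $+$, the first entry of $G(x^*_{\cH,t})$ is $h/2-x_{o,t}$. In game
$-$, the second entry is $h/2+x_{o,t}$. The two violations thus sum to at
least $h$. Sum over $t$, take expectations, and choose the worse game for
each metric.

(ii) There exist a cluster $\cV_p$, an agent $o$, and admissible sets
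$\cB^+,\cB^-$ not containing $o$, such that every path from $\cV_p$ to $o$
meets $Z=\cB^+\cup\cB^-$. Then $o\in\cV_i$ for some $i\ne p$. Fix
$q\in\cV_p$ and let $g\equiv-1$. In game $\pm$, the Byzantine set is
$\cB^\pm$. Add $\mp x_q$ to every cost in $\cV_p$, and $-x_ox_q$ to every
cost in $\cV_i$. Then $K(T)=0$. The pseudogradient is $\frac12$-strongly
monotone, since $\|u\|^2-u_ou_q\ge\frac12\|u\|^2$. It vanishes at the point
with $x_o^*=x_q^*=\pm1$ and all other entries zero.

Construct the two executions together, round by round. An agent that is
Byzantine in exactly one game sends there the messages it sends, as an
honest agent, in the other. An agent that is Byzantine in both sends zero.
This is well defined, because honest messages depend only on messages
from earlier rounds. Each agent of $Z$ thus sends the same messages in
both games.

Let $A$ be the set of agents having a path to $o$ that avoids $Z$. Then
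$o\in A$ and $A\cap\cV_p=\emptyset$. The agents of $A$ are honest in both
games and have the same data in both, and their in-neighbors lie in
$A\cup Z$. By induction on the rounds, they behave identically in the two
executions. By (\ref{sq}), the two regrets sum to at least $T$, so one has
expectation at least $T/2$.\hfill$\blacksquare$

A variant shows why $\Omega$ is taken to be public. On any network with
two clusters $\cV_p\ni q$ and $\cV_i\ni o$ and with $b_p\ge1$, use the
costs of (ii) without the term $\mp x_q$. Let $q$ be the only Byzantine
agent, let it stay silent, and give it the private set
$\Omega_q=\pm[1,2]$. Again $x_o^*=x_q^*=\pm1$, and (\ref{sq}) holds because
the honest entries of $\mathbb F(x^*)$ vanish. No honest agent can detect
the sign, so one expected regret is at least $T/2$.

\section{Proof of Theorem \ref{th3}}\label{p4}
Let $\Psi_t(x)=P_{\Xi_t}[x-\gamma\mathbb F_t(x)]$. The set $\Xi_t$ is closed
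and convex, so (\ref{vi}) gives $\Psi_t(x_t^*)=x_t^*$. For $x\in\Omega$,
strong monotonicity and Lipschitz continuity give
\begin{equation}\label{contr}
\|\Psi_t(x)-x_t^*\|\le\chi\|x-x_t^*\|,
\end{equation}
where $\chi^2=1-2\gamma\sigma+\gamma^2L^2=1-\sigma^2/L^2<1$.

Fix $o\in\cH$. For each epoch $k$ that begins by round $T$, define
\begin{gather*}
\Delta_k=\diam\{z_j^k:j\in\cH\},\qquad e_k=\|z_o^k-x^*_{kD+1}\|,\\
\Phi_k=\sum_{t=kD+1}^{\min\{(k+1)D,T\}}\|x^*_{t+1}-x^*_t\|.
\end{gather*}
Then $\Delta_0,e_0\le2R\sqrt n$ and $\sum_k\Phi_k\le\Phi(T)$.

Consider an epoch $k$ other than the last, and write $t=r_k$. Lemma
\ref{le1}, the choice of $M$, the range property and nonexpansiveness of
$P_\Omega$ give, for $j\in\cH$,
\begin{equation}\label{agree}
\|u_j^k-u_o^k\|\le\Delta_k/24,\qquad
\|u_o^k-z_o^k\|\le\sqrt{nd}\,\Delta_k.
\end{equation}
For $q\in\cH_p$, the vector $w_q$ is therefore within $l_f\Delta_k/24$ of
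$\nabla_p\bar f_q^t(u_o^k)$. In the notation of Lemma \ref{le2},
\begin{equation*}
\ell_p\le\frac{2l_f\Delta_k}{24}+\kappa_t,\qquad
\|\bar w_p-\nabla_pF_{p,t}(u_o^k)\|\le\frac{l_f\Delta_k}{24}.
\end{equation*}
Applying that lemma to each of the $N$ clusters yields
\begin{equation*}
\|\hat w_j-\mathbb F_t(u_o^k)\|\le\tfrac5{24}L\Delta_k+2\sqrt N\kappa_t.
\end{equation*}
Put $c_0=2\gamma\sqrt N$. Since $\gamma L\le1$, the updating step and
(\ref{agree}) give
\begin{equation}\label{key}
\|z_j^{k+1}-\Psi_t(u_o^k)\|\le\Delta_k/4+c_0\kappa_t,\qquad j\in\cH.
\end{equation}

All honest agents thus land near the same point, and
\begin{equation}\label{rec1}
\Delta_{k+1}\le\Delta_k/2+2c_0\kappa_{r_k}.
\end{equation}
Also $\|x^*_{kD+1}-x_t^*\|+\|x_t^*-x^*_{(k+1)D+1}\|\le\Phi_k$. Combining
this with (\ref{contr}), (\ref{agree}) and (\ref{key}) for $j=o$ gives
\begin{equation}\label{rec2}
e_{k+1}\le\chi e_k+(1+\sqrt{nd})\Delta_k+c_0\kappa_{r_k}+\Phi_k.
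\end{equation}
Summing (\ref{rec1}) and (\ref{rec2}) over $k$ yields
\begin{align*}
\sum_k\Delta_k&\le4R\sqrt n+4c_0K(T),\\
(1-\chi)\sum_ke_k&\le2R\sqrt n+(1+\sqrt{nd})\sum_k\Delta_k\\
&\quad+c_0K(T)+\Phi(T).
\end{align*}

In every round $t\le T$ of epoch $k$, including the last epoch, each
$j\in\cH$ satisfies $\|x_{j,t}-x^*_{j,t}\|\le\Delta_k+e_k+\Phi_k$. Hence
\begin{align*}
E_T&\triangleq\sum_{t=1}^T\sum_{j\in\cH}\|x_{j,t}-x^*_{j,t}\|
\le nD\sum_k(\Delta_k+e_k+\Phi_k)\\
&=\mathcal O\big(1+\Phi(T)+K(T)\big).
\end{align*}
By Assumptions 5 and 7, $F_{i,t}$ is $B_4$-Lipschitz on $\Omega$ in each
$x_j$, $j\in\cV_i$, so $|\Reg|\le B_4E_T$. By Assumption 6, $G_t$ is
$l_{g_1}$-Lipschitz. Since $[G_t(x_t^*)]_+=0$ and $[\cdot]_+$ is
nonexpansive, $\CV\le l_{g_1}E_T$.\hfill$\blacksquare$

\begin{thebibliography}{99}
\bibitem{Liu} B.~Liu, G.~Wen, L.~Chen, and Y.~Hong, ``Decentralized online
stochastic generalized Nash Equilibrium seeking for multi-cluster games: A
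Byzantine-resilient algorithm,'' arXiv:2507.22357, July 2025.

\bibitem{Su} L.~Su and N.~H.~Vaidya, ``Byzantine multi-agent optimization:
Part I,'' arXiv:1506.04681, 2015.

\bibitem{Sundaram} S.~Sundaram and B.~Gharesifard, ``Distributed
optimization under adversarial nodes,'' arXiv:1606.08939, 2016.

\bibitem{Gupta} N.~Gupta and N.~H.~Vaidya, ``Fault-tolerance in distributed
optimization: The case of redundancy,'' in \emph{Proc. ACM Symp. Princ.
Distrib. Comput.}, 2020.

\bibitem{LGV} S.~Liu, N.~Gupta, and N.~H.~Vaidya, ``Approximate Byzantine
fault-tolerance in distributed optimization,'' arXiv:2101.09337, 2021.

\bibitem{Dong} X.~Dong, Z.~Wu, Q.~Ling, and Z.~Tian, ``Byzantine-robust
distributed online learning: Taming adversarial participants in an
adversarial environment,'' \emph{IEEE Trans. Signal Process.}, vol.~72,
pp.~235--248, 2024.

\bibitem{Gadjov} D.~Gadjov and L.~Pavel, ``Resilient Nash equilibrium
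seeking in the partial information setting,'' arXiv:2111.13735, 2021.

\bibitem{Dolev} D.~Dolev, ``The Byzantine generals strike again,''
\emph{J. Algorithms}, vol.~3, no.~1, pp.~14--30, 1982.

\bibitem{Desmedt} Y.~Desmedt, Y.~Wang, and M.~Burmester, ``A complete
characterization of tolerable adversary structures for secure
point-to-point transmissions without feedback,'' in \emph{Proc. Int. Symp.
Algorithms Comput.}, 2005.

\bibitem{Vaidya} N.~H.~Vaidya, L.~Tseng, and G.~Liang, ``Iterative
approximate Byzantine consensus in arbitrary directed graphs,'' in
\emph{Proc. ACM Symp. Princ. Distrib. Comput.}, 2012, pp.~365--374.

\bibitem{LeBlanc} H.~J.~LeBlanc, H.~Zhang, X.~Koutsoukos, and S.~Sundaram,
``Resilient asymptotic consensus in robust networks,'' \emph{IEEE J. Sel.
Areas Commun.}, vol.~31, no.~4, pp.~766--781, 2013.

\bibitem{Jungle} E.-M.~El-Mhamdi, S.~Farhadkhani, R.~Guerraoui,
A.~Guirguis, L.-N.~Hoang, and S.~Rouault, ``Collaborative learning in the
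jungle (decentralized, Byzantine, heterogeneous, asynchronous and
nonconvex learning),'' in \emph{Proc. Adv. Neural Inf. Process. Syst.},
2021.

\bibitem{Mokhtari} A.~Mokhtari, S.~Shahrampour, A.~Jadbabaie, and
A.~Ribeiro, ``Online optimization in dynamic environments: Improved regret
rates for strongly convex problems,'' in \emph{Proc. IEEE Conf. Decis.
Control}, 2016.

\bibitem{Hadiji} H.~Hadiji, S.~Sachs, and C.~Guzm\'an, ``Tracking solutions
of time-varying variational inequalities,'' arXiv:2406.14059, 2024.
\end{thebibliography}

\end{document}
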